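# Entropic and Sinkhorn Barycenters Are Generically Discrete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian measures are the standard test case for barycenters under the entropy-regularized 2-Wasserstein distance and the Sinkhorn divergence, and they suggest that smooth measures have smooth barycenters. We prove that the opposite is typical. In every dimension, for every regularization magnitude and every choice of weights, the entropic and Sinkhorn barycenters of a generic population of Schwartz densities are locally finite sums of Dirac masses. The proof also counts the atoms. For small random perturbations of isotropic Gaussians, the atoms of the Sinkhorn barycenter occur at the scale $\sqrt\epsilon$, up to a logarithm, in agreement with recent numerical observations. Finally, we show that the Gaussian case is rigid: a barycenter can be a nondegenerate Gaussian only if every member of the population is Gaussian.

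## 1 Introduction

The *Wasserstein barycenter* [1] averages probability measures by displacing their mass. One of its basic properties is that it has a bounded density as soon as one member of the population does. In computations, the transport cost is usually replaced by its *entropic relaxation* [4], or by the debiased *Sinkhorn divergence* [5, 6], and one would like to know which properties of the barycenter survive.

Much of the evidence comes from Gaussians. Mallasto, Gerolin and Minh [16] derived fixed-point equations for the entropic and Sinkhorn barycenters restricted to the Gaussian manifold, leaving open whether the restriction is needed. Janati et al. [8, 9] proved that the Sinkhorn barycenter of Gaussians is Gaussian among sub-Gaussian competitors. Minh [18] studied these problems on Hilbert spaces.

Beyond Gaussians, the regularity of the Sinkhorn barycenter has remained unclear. Chizat [3, Sec. 1.3] notes how little is known about it, and his approximation bound [3, Thm. 3.2] involves its Fisher information. Lavenant, Luckhardt and Schmitzer [11, Sec. 6.4] report that computed Sinkhorn barycenters of non-Gaussian measures often consist of spikes roughly $\sqrt\epsilon$ apart.

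We show that such spikes belong to the exact minimizer. Our main result, Theorem 1, states that **both barycenters are locally finite sums of Dirac masses for a dense $G_\delta$ set of populations of Schwartz densities**. It holds in every dimension, for every $\epsilon>0$ and for all weights. In particular, the Fisher information just mentioned is generically infinite. Theorem 2 recovers the scale $\sqrt\epsilon$ for randomly perturbed Gaussians. Theorem 3 gives a converse to the Gaussian results above, together with explicit conditions under which the barycenter is singular.

The closest earlier results concern capacity-achieving inputs [21] and rate-distortion theory [20], the latter being the entropic problem for a single measure. There, the optimizer is supported on the zero set of an analytic function. This gives discreteness on the line, whereas in higher dimensions the zero set may contain curves and hypersurfaces [2].

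To exclude these, we randomize a Schrödinger potential and estimate the sensitivity of the barycenter in two ways. Convexity bounds the mean sensitivity from above, and a determinant inequality shows that it grows with the number of support points. The upper bound is inspired by the use of Stein's identity to count degrees of freedom [17, 22].

Section 2 recalls the background and gives the optimality conditions. Section 3 proves generic discreteness, and Section 4 treats Gaussians and their perturbations. Section 5 gives examples and describes the limits of the results.

## 2 Background

A *population* consists of $N\ge2$ measures $\mu_i\in\mathcal P_2(\mathbb R^n)$ with weights $\lambda_i>0$ summing to one. We identify measures with their densities, and write $\gamma_a$ for the density of $\mathcal N(0,aI)$ and $M(\mu)=\int|x|^2d\mu$. A set is *discrete* if it has finitely many points in each ball, and a measure is discrete if its support is. Gaussians may be degenerate unless stated otherwise.

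**Barycenters.** For $\epsilon>0$, let
$$\mathrm{OT}^\epsilon(\mu,\nu)=\min_\pi\Big\{\int|x-y|^2d\pi+\epsilon D_{\rm KL}(\pi\|\mu\otimes\nu)\Big\},$$
$$S^\epsilon(\mu,\nu)=\mathrm{OT}^\epsilon(\mu,\nu)-\tfrac12\mathrm{OT}^\epsilon(\mu,\mu)-\tfrac12\mathrm{OT}^\epsilon(\nu,\nu),$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The *entropic* and *Sinkhorn barycenters* minimize $\sum\lambda_i\mathrm{OT}^\epsilon(\cdot,\mu_i)$ and $\sum\lambda_iS^\epsilon(\cdot,\mu_i)$ over $\mathcal P_2(\mathbb R^n)$. Translating the $\mu_i$ translates the barycenters, and centered populations have centered barycenters [16, Prop. 2].

A dilation by $\sqrt{2/\epsilon}$ reduces everything to $\epsilon=2$, which we assume in all proofs. Set
$$E(\mu,\nu)=\min_\pi\Big\{D_{\rm KL}(\pi\|\mu\otimes\nu)-\int\langle x,y\rangle d\pi\Big\}.$$
The barycenters then minimize
$$J(\mu)=\sum_i\lambda_iE(\mu,\mu_i)+\Theta(\mu),$$
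where $\Theta(\mu)=M(\mu)/2$ in the entropic case and $\Theta(\mu)=-E(\mu,\mu)/2$ in the Sinkhorn case.

**Schrödinger potentials.** We use the following standard facts [19, Secs. 2 and 4]. A coupling of $\mu,\nu\in\mathcal P_2$ is optimal for $E$ if and only if it has the form $e^{\langle x,y\rangle-\varphi(x)-\psi(y)}\mu\otimes\nu$. The potentials $\varphi,\psi$ are then integrable and unique up to opposite additive constants.

For any integrable $\varphi,\psi$ that make this expression a probability measure,
$$E(\mu,\nu)\ge-\int\varphi\,d\mu-\int\psi\,d\nu,\tag{1}$$
with equality exactly when it is a coupling of $\mu$ and $\nu$.

**Laplace transforms.** For a positive measure $\alpha$, put
$$L\alpha(x)=\int e^{\langle x,y\rangle}d\alpha(y),\qquad \langle\alpha,\alpha'\rangle=\int L\alpha\,d\alpha',\qquad\|\alpha\|^2=\langle\alpha,\alpha\rangle .$$
If $L\alpha$ is finite on $\mathbb R^n$, it extends to an entire function with $|L\alpha(z)|\le L\alpha(\operatorname{Re}z)$.

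Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{\langle x,y\rangle}$. By monotone approximation, $L$ maps measures of finite norm isometrically into $\mathcal H$. Applying Cauchy–Schwarz against $\delta_x$ and $\gamma_b$ gives
$$L\alpha(x)\le\|\alpha\|e^{|x|^2/2},\qquad\int e^{b|x|^2/2}d\alpha\le(1-b^2)^{-n/4}\|\alpha\|\quad(0<b<1).\tag{2}$$

The symmetric potential of $E(\mu,\mu)$ yields a measure $\alpha$ with $\mu=(L\alpha)\alpha$, $\|\alpha\|=1$ and $-E(\mu,\mu)/2=\int\log L\alpha\,d\mu$. This change of variables is from [5, 10]. If also $\|\alpha'\|=1$, Jensen's inequality gives
$$\int\log\frac{L\alpha'}{L\alpha}\,d\mu\le\log\langle\alpha,\alpha'\rangle\le0,\tag{3}$$
and the left side vanishes only if $\alpha'=\alpha$.

**Optimality conditions.** First-order conditions are known for compactly supported and sub-Gaussian measures [15, 8]. We need them on all of $\mathcal P_2$.

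**Definition 1.** A *certificate* consists of $\mu\in\mathcal P_2$ and nonzero positive measures $\beta_i$, with $F_i=L\beta_i$ finite on $\mathbb R^n$, such that
$$\mu_i=L(\mu/F_i)\,\beta_i\qquad(i=1,\dots,N),\tag{4}$$
$$\Phi:=\prod_iF_i^{\lambda_i}\le F\ \text{ on }\mathbb R^n,\quad\text{with equality on }\operatorname{supp}\mu.\tag{5}$$
Here $F=e^{|x|^2/2}$ in the entropic case, and $F=L\alpha$ with $\mu=F\alpha$ in the Sinkhorn case. The *gap* is the real-analytic function $W=\log(F/\Phi)\ge0$. The *contact set* is $Z=\{W=0\}$.

Each $\log F_i$ is convex, hence bounded below by an affine function. By (2) and (5), it is therefore bounded above by a quadratic.

**Proposition 1.** *The following hold for both kinds of barycenter.*

**a.** *Every population has a certificate.*

**b.** *The barycenters are exactly the measures $\mu$ that occur in certificates. The population determines $W$, and determines each $\beta_i$ up to a scalar. The Sinkhorn barycenter is unique.*

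**c.** *Suppose that populations converge weakly with bounded second moments, and that their weights converge to positive weights. Then the gaps converge locally uniformly. Along a subsequence, $F$ and the suitably scaled $F_i$ converge locally uniformly on $\mathbb C^n$ to those of a certificate of the limit.*

**d.** *If all $\mu_i$ have compact support, so does every barycenter.*

*Proof.* Parts a and c are proved in Appendix A.

**Part b.** Equation (4) says that $e^{\langle x,y\rangle}F_i(x)^{-1}\mu\otimes\beta_i$ couples $\mu$ and $\mu_i$. Thus $\beta_i=e^{-\psi_i}\mu_i$, where $(\log F_i,\psi_i)$ are the potentials. For any $\mu'\in\mathcal P_2$, (1) and (3) give
$$J(\mu')\ge\int W\,d\mu'-\sum_i\lambda_i\int\psi_i\,d\mu_i=\int W\,d\mu'+J(\mu).$$
So $\mu$ is a barycenter. If $\mu'$ is another one, the equality cases show that $(\mu',\beta_i)$ is a certificate, and that $\mu'=\mu$ in the Sinkhorn case. Uniqueness of potentials then determines $\beta_i$ up to a scalar, and (5) determines $W$.

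**Part d.** Suppose the $\mu_i$ are supported in $\{|x|\le r\}$. On $\operatorname{supp}\mu$ we have $\nabla W=0$, so $|\nabla\log F|\le r$ there. This settles the entropic case.

In the Sinkhorn case, convexity gives $\log F(x)\le\log F(0)+r|x|$ on $\operatorname{supp}\alpha$. Suppose $x_j\in\operatorname{supp}\alpha$, $|x_j|\to\infty$ and $x_j/|x_j|\to u$. Then $\alpha$ charges a ball on which $\langle\cdot,u\rangle>r+2$. Hence $\log F(x_j)\ge(r+1)|x_j|-C$ for large $j$, a contradiction. ∎

## 3 Discreteness of Entropic and Sinkhorn Barycenters

We parametrize populations by the measures $\beta_i$. Call $(\beta_i)$ *admissible* if $\Phi\le Ce^{b|x|^2/2}$ for some $C$ and some $b\in(0,1)$. In that case
$$A(\Phi)=\sup\Big\{\int\Phi\,d\rho:\ \rho\ge0,\ \|\rho\|\le1\Big\}$$
is finite by (2).

**Lemma 1.** *Let $(\beta_i)$ be admissible.*

**a.** *There is a unique positive measure $\alpha$ of finite norm such that $L\alpha\ge\Phi$, with equality on $\operatorname{supp}\alpha$. Its norm is $A(\Phi)$.*

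**b.** *For two admissible families,*
$$\|\alpha-\alpha'\|^2\le\int(\Phi-\Phi')\,d(\alpha-\alpha').\tag{6}$$
*In particular, $\alpha'\to\alpha$ in norm if $\Phi'\to\Phi$ locally uniformly with common constants $C,b$.*

**c.** *Put $\mu=\Phi\alpha/\|\alpha\|^2$ and define probability measures $\mu_i$ by (4). If they lie in $\mathcal P_2$, then $\mu$ is their Sinkhorn barycenter, with contact set $\{L\alpha=\Phi\}$.*

*Proof.* Maximize $\int\Phi\,d\alpha-\|\alpha\|^2/2$ over positive measures. A maximizing sequence is bounded in norm. By (2) with an exponent in $(b,1)$, it is tight and integrates $\Phi$ uniformly. The norm is lower semicontinuous under weak convergence, so a maximizer exists.

Adding a small point mass gives $L\alpha\ge\Phi$, and rescaling gives $\int(L\alpha-\Phi)d\alpha=0$. The maximal value equals both $\|\alpha\|^2/2$ and $A(\Phi)^2/2$.

The right side of (6) minus its left side is
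$$\int(L\alpha-\Phi)\,d\alpha'+\int(L\alpha'-\Phi')\,d\alpha\ge0 .$$
This proves (6) and uniqueness. Continuity follows from the same uniform integrability. Finally, dividing $\alpha$ and all $\beta_i$ by $\|\alpha\|$ produces a certificate, which proves c. ∎

Next we construct the perturbations. The essential point is the strict inequality $p>1$.

**Lemma 2.** *Let $a>1$. There are real Schwartz functions $h_k$ and numbers $c_k>0$, indexed by $k\in\mathbb N^n$, and constants $p>1$, $p'>0$, with the following properties. The family $(h_k)$ is absolutely summable in every Schwartz seminorm, and the functions*
$$g_k(x)=e^{-a|x|^2/2}L(h_k\gamma_a)(x)=(\gamma_a*h_k)(ax)$$
*satisfy*
$$\sum_kc_k\|g_k\|_\infty<\infty,\qquad\sum_kc_k\,g_k(x)g_k(y)=e^{p\langle x,y\rangle-p'(|x|^2+|y|^2)}.\tag{7}$$
*The bounds can be taken uniform for $a$ in a compact subset of $(1,\infty)$.*

*Proof.* Let $H_k$ be the $L^2$-normalized Hermite functions. They are bounded by $1$ and are eigenfunctions of the Fourier transform. Mehler's formula reads
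$$\sum_ke^{-T|k|}H_k(x)H_k(y)=C_T\exp\Big(\frac{\langle x,y\rangle}{\sinh T}-\frac{|x|^2+|y|^2}{2\tanh T}\Big).$$
Taking $x=y$ and $T=2t$ gives
$$|H_k(x)|\le Ce^{t|k|}e^{-|x|^2\tanh(t)/2}.\tag{8}$$
Since $a>1$, we can choose $0<t<t'<T$ and $\ell>0$ such that
$$\frac1{a\tanh t}<\ell^2<\frac1{\sinh T}.$$

Set $g_k(x)=e^{-t'|k|}H_k(x/\ell)$. Let $\tilde h_k$ have Fourier transform $e^{|\xi|^2/(2a)}\hat g_k(\xi)$, and put $h_k(y)=\tilde h_k(y/a)$. Then $(\gamma_a*h_k)(ax)=g_k(x)$.

A derivative of $H_k$ of fixed order is a combination of boundedly many neighboring Hermite functions, with coefficients of polynomial size in $|k|$. By (8) and $\ell^2\tanh t>1/a$, each Schwartz seminorm of $h_k$ is therefore at most a polynomial in $|k|$ times $e^{-(t'-t)|k|}$.

Finally, take $c_k=C_T^{-1}e^{(2t'-T)|k|}$. Then $c_k\|g_k\|_\infty\le C_T^{-1}e^{-(T-t')|k|}$, and Mehler's formula gives (7) with $p=1/(\ell^2\sinh T)>1$. For uniformity, choose the parameters for the smallest value of $a$. ∎

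**Lemma 3.** *For distinct $y_1,\dots,y_m\in\mathbb R^n$, let $G_p=[e^{p\langle y_i,y_j\rangle}]_{ij}$. If $p\ge1$ and $D$ is diagonal with entries at least $\kappa>0$, then*
$$\operatorname{Tr}(G_1^{-1}DG_pD)\ge\kappa^2\,m\,p^{m^{1/n}/2-1}.$$

*Proof.* Both $G_1$ and $G_p$ are positive definite. Expanding the exponential and applying the Cauchy–Binet formula gives
$$\det G_p=\sum_{S\subset\mathbb N^n,\ \#S=m}\ \det[y_i^k]_{i\le m,\,k\in S}^2\ \prod_{k\in S}\frac{p^{|k|}}{k!}.$$
At most $(d+1)^n$ multi-indices have degree at most $d$. So the $j$th smallest degree in $S$ is at least $j^{1/n}-1$, and $\sum_{k\in S}|k|\ge m(m^{1/n}/2-1)$. Consequently
$$(\det G_p/\det G_1)^{1/m}\ge p^{m^{1/n}/2-1}.$$
The matrix $G_1^{-1}DG_pD$ has positive eigenvalues, and the arithmetic–geometric mean inequality finishes the proof. ∎

Rescale the $h_k$ by a common constant, adjusting the $c_k$, so that $\sum_{l\in\mathbb Z^n}\sum_k|h_k(y-al)|\le1/2$ for all $y$. Let $s_{l,k}$ be independent and uniform on $[-1,1]$. For $0<\delta\le1$, define the random field
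$$h^s(y)=\delta\sum_{l,k}s_{l,k}\,h_k(y-al).\tag{9}$$
Then $|h^s|\le\delta/2$, and each derivative of $h^s$ is $O(\delta)$, uniformly in $s$ and $y$.

**Proposition 2.** *Let $(\beta_i)$ be admissible with $A(\Phi)=1$, and suppose $\beta_1\ge\eta\gamma_a$ for some $\eta>0$ and $a>1$. Replace $\beta_1$ by $\beta_1+\eta h^s\gamma_a$, and let $Z^s$ be the resulting set $\{L\alpha^s=\Phi^s\}$. For $l\in\mathbb Z^n$, put*
$$Q_l=l+[0,1]^n,\qquad m_l=\#(Z^s\cap Q_l),\qquad\kappa_l=\lambda_1\eta\min_{x\in Q_l}\frac{\Phi(x)\,e^{(a-1)|x|^2/2}}{F_1(x)}.$$
*Then, with $C=C(a,n)$,*
$$\mathbb E\Big[m_l\,p^{m_l^{1/n}/2}\Big]\le\frac C{\delta\kappa_l^2}.\tag{10}$$
*In particular, $Z^s$ is almost surely discrete.*

*Proof.* Write $F^s=L\alpha^s$. The perturbed transform is
$$F_1^s(x)=F_1(x)+\eta\delta e^{a|x|^2/2}\sum_{l,k}s_{l,k}\,g_k(x-l).$$
Since $F_1\ge\eta e^{a|x|^2/2}$, both $F_1^s/F_1$ and $\Phi^s/\Phi$ lie in $[1/2,2]$. Hence $\int\Phi\,d\alpha^s\le\|\alpha^s\|\le2$. By Lemma 1b, the map $s\mapsto F^s\in\mathcal H$ is continuous in the product topology.

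*Upper bound on the sensitivity.* Fix all coordinates except $\tau=s_{l,k}$, and put $\omega=\delta\|g_k\|_\infty\le1$. Differentiation gives
$$\partial_\tau\Phi^s=\delta\,w^s\,g_k(\cdot-l),\qquad w^s=\lambda_1\eta e^{a|x|^2/2}\frac{\Phi^s}{F_1^s},$$
together with $|\partial_\tau\Phi^s|\le4\omega\Phi$ and $|\partial^2_\tau\Phi^s|\le2\omega^2\Phi$.

Let $P(\tau)=\int\partial_\tau\Phi^\tau\,d\alpha^\tau$, so that $|P|\le8\omega$. Apply (6) to two values $\tau<\tau'$. Expand $\Phi^{\tau'}-\Phi^\tau$ at $\tau'$ when integrating against $\alpha^{\tau'}$, and at $\tau$ when integrating against $\alpha^\tau$. This gives
$$\frac{\|F^{\tau'}-F^\tau\|_{\mathcal H}^2}{\tau'-\tau}\le P(\tau')-P(\tau)+4\omega^2(\tau'-\tau).$$
Over any partition of $[-1,1]$, the right sides sum to at most $24\omega$. By Riesz's criterion, the curve $\tau\mapsto F^\tau$ belongs to $W^{1,2}([-1,1];\mathcal H)$, with energy at most $24\omega$. In particular, it is differentiable almost everywhere.

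By Fubini's theorem, almost surely all the partial derivatives $\partial_{l,k}F^s$ exist in $\mathcal H$, and $\mathbb E\|\partial_{l,k}F^s\|_{\mathcal H}^2\le12\delta\|g_k\|_\infty$. Therefore, by (7),
$$X_l:=\sum_kc_k\|\partial_{l,k}F^s\|_{\mathcal H}^2\quad\text{satisfies}\quad\mathbb EX_l\le C\delta.\tag{11}$$

*Lower bound on the sensitivity.* Fix $s$ at which all these derivatives exist and all $|s_{l,k}|<1$. For $x\in Z^s$, the nonnegative quantity $F^s(x)-\Phi^s(x)$ is at an interior minimum in each coordinate of $s$. Hence
$$\partial_{l,k}F^s(x)=\delta\,w^s(x)\,g_k(x-l)\qquad\text{for all }x\in Z^s.\tag{12}$$

Take distinct $x_1,\dots,x_m\in Z^s\cap Q_l$. Put $y_i=x_i-l$ and $d_i=e^{(|x_i|^2-|y_i|^2)/2}$, so that $e^{\langle x_i,x_j\rangle}=d_i(G_1)_{ij}d_j$. Orthogonal projection onto the span of the kernels at the $x_i$ shows that every $f\in\mathcal H$ satisfies
$$\|f\|_{\mathcal H}^2\ge v^TG_1^{-1}v,\qquad v_i=f(x_i)/d_i.$$
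Apply this to $f=\partial_{l,k}F^s$, use (12), and sum using (7). We obtain
$$X_l\ge\delta^2\operatorname{Tr}(G_1^{-1}DG_pD),\qquad D_{ii}=\frac{w^s(x_i)e^{-p'|y_i|^2}}{d_i}\ge c\,\kappa_l .$$
Lemma 3 now gives $X_l\ge c'\delta^2\kappa_l^2\,m\,p^{m^{1/n}/2}$. This holds for every finite subset of $Z^s\cap Q_l$, so (11) implies (10). ∎

We can now prove the main theorem. Let $\mathcal D$ be the set of probability densities in the Schwartz space $\mathcal S(\mathbb R^n)$. It is closed in $\mathcal S$, hence a complete metric space.

**Theorem 1 (Generic Discreteness).** *Fix $n\ge1$, $N\ge2$, $\epsilon>0$ and positive weights. There is a dense $G_\delta$ subset of $\mathcal D^N$ on which*

**a.** *the Sinkhorn barycenter is discrete;*

**b.** *every entropic barycenter is discrete.*

*The same holds with $(\mathcal P_2(\mathbb R^n),W_2)$ in place of $\mathcal D$.*

*Proof.* We first show that populations with a discrete contact set are dense. It suffices to approximate a population with all $\mu_i\in C_c^\infty$. For its certificate, $\mu$ has compact support by Proposition 1d. Thus $\beta_i=\mu_i/L(\mu/F_i)$ also lies in $C_c^\infty$.

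**Part a.** Since $\lambda_1<1$, we can fix $a$ and $b$ with
$$a>1,\qquad\lambda_1a<b<1.$$
For $0<\eta\le1$, the family $(\beta_1+\eta\gamma_a,\beta_2,\dots,\beta_N)$ is admissible with exponent $b$, uniformly in $\eta$. Scaling $\beta_2$ normalizes $A(\Phi)$ without changing any contact set. So Proposition 2, with $\delta=1$, provides a field $h$ of the form (9) for which
$$\beta_1'=\beta_1+\eta(1+h)\gamma_a,\qquad\beta_i'=\beta_i\quad(i>1)$$
has a discrete contact set. Let $\alpha',\mu',\mu_i'$ be given by Lemma 1. We claim that $\mu_i'\to\mu_i$ in $\mathcal S$ as $\eta\to0$.

By Lemma 1b, $\alpha'\to\alpha$ in norm. Their Laplace transforms therefore converge, and so $\alpha'\to\alpha$ weakly. By (2), the measures $\mu'$ have a uniformly bounded moment $\int e^{c|x|^2}d\mu'$ for some $c>0$, and they converge weakly to $\mu$.

Moreover, $1/F_i'\le1/F_i\le Ce^{C|x|}$. Hence $L(\mu'/F_i')\to L(\mu/F_i)$ locally uniformly on $\mathbb C^n$, and $L(\mu'/F_i')\beta_i\to\mu_i$ in $\mathcal S$.

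The only remaining term occurs in $\mu_1'$, and it equals
$$(1+h(y))\int\gamma_a(y-ax)\,v(x)\,d\mu'(x),\qquad v=\frac{\eta e^{a|x|^2/2}}{F_1'}.$$
Here $0\le v\le2$ and $v\to0$ locally uniformly, so all absolute moments of $v\mu'$ tend to zero. The derivatives of $h$ are bounded uniformly in $\eta$. This term therefore tends to zero in $\mathcal S$, proving the claim.

**Part b.** Approximate $\mu$ weakly by a probability measure $\mu'$ with finite support $\{x_1,\dots,x_m\}\subset\operatorname{supp}\mu$. Put $R(x)=\prod_j|x-x_j|^2$. Choose a nonzero $\rho\ge0$ in $C_c^\infty(\{\beta_1>0\})$, and set
$$\beta_1'=\beta_1-\eta R(-\nabla)\rho,\qquad\beta_i'=\beta_i\quad(i>1).$$
For small $\eta>0$, the measure $\beta_1'$ is positive, and $F_1'=F_1-\eta R\,L\rho$. Thus $(\mu',\beta_i')$ is a certificate for $\mu_i'=L(\mu'/F_i)\beta_i'$, with contact set exactly $\{x_1,\dots,x_m\}$. Taking $\mu'$ close to $\mu$ and then $\eta$ small makes $\mu_i'$ arbitrarily close to $\mu_i$ in $\mathcal S$.

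**Conclusion.** For either kind of barycenter, let $O_j$ be the set of populations for which $Z\cap\{|x|\le j\}$ contains no compact connected set of diameter at least $1/j$. We have shown that $O_j$ is dense. Its complement is closed, by Proposition 1c and the fact that Hausdorff limits of compact connected sets are connected. By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$ set.

On this intersection, $Z$ contains no nonconstant arc. By the curve selection lemma [14], every non-isolated point of a real-analytic set is the endpoint of such an arc. Hence the closed set $Z$ is discrete, and it supports every barycenter. Intersecting the two $G_\delta$ sets gives a and b simultaneously.

The same argument applies in $\mathcal P_2$, because $\mathcal D$ embeds continuously and densely in it. ∎

By contrast, the unregularized barycenter of every population in $\mathcal D^N$ has a bounded density [1, Thm. 5.1].

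## 4 Barycenters of Gaussians and Their Perturbations

**The scale of the atoms.** For isotropic Gaussians, Proposition 2 applies directly and identifies the scale of the atoms. The next statement is in the original, unscaled variables.

**Theorem 2 (Perturbed Gaussians).** *Let $\mu_i=\mathcal N(0,\sigma_i^2I)$, with $\sigma_i>0$ not all equal. Fix a ball $B$ and an integer $q\ge1$. There is a constant $C$ such that, for all small $\epsilon$, the perturbation (9), with $\delta$ a suitable power of $\epsilon$, produces a random population $\mu_i^s\in\mathcal D$ with the following properties.*

**a.** *$\|\mu_i^s-\mu_i\|_{C^q(\mathbb R^n)}\le\epsilon^q$ for all $i$ and $s$.*

**b.** *Its Sinkhorn barycenter is almost surely discrete. With probability at least $1-\epsilon$, every ball of radius $C\sqrt\epsilon$ centered in $B$ contains at least one and at most $O(\log^n(1/\epsilon))$ atoms.*

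*Proof.* Dilate by $r=\sqrt{2/\epsilon}$. The measures $\beta_i\propto\gamma_{a_i}$, $\alpha\propto\gamma_b$ and $\mu=\gamma_v$ form a certificate when
$$b=\sum_i\lambda_ia_i\in(0,1),\qquad v=\frac b{1-b^2},\qquad a_i^2v+a_i=\sigma_i^2r^2 .$$
These equations have a solution by the intermediate value theorem in $b$.

Since $a_i\le1/\lambda_i$, we have $v\to\infty$ and $b\to1$ as $r\to\infty$. Writing $\bar\sigma=\sum\lambda_i\sigma_i$, we get $\sqrt v/r\to\bar\sigma$, $a_i\to\sigma_i/\bar\sigma$ and $1-b\asymp r^{-2}$. Label the population so that $\sigma_1$ is largest. Then $a=a_1$ stays in a compact subset of $(1,\infty)$.

Apply Proposition 2 with $\beta_1=\eta\gamma_a$, and define $\mu_i^s$ by Lemma 1c. Here $\Phi=L\alpha=(1-b^2)^{n/4}e^{b|x|^2/2}$.

**Part a.** We have $|\Phi^s/\Phi-1|\le\delta/2$. Lemma 1 gives $\|\alpha^s\|=1+O(\delta)$ and $\|\alpha^s-\alpha\|^2\le2\delta$.

Let $\rho=\Phi\,(\alpha^s-\alpha)$, which has total variation at most $3$. The function $\Phi e^{i\langle\xi,\cdot\rangle}$ is the Laplace transform of the complex measure $e^{|\xi|^2/(2b)}e^{i\langle\xi,\cdot\rangle/b}\alpha$. For $b\ge1/2$, this measure has norm at most $e^{|\xi|^2}$. By Cauchy–Schwarz, for any $\vartheta\in(0,1]$,
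$$|\hat\rho(\xi)|\le C\min\{1,\sqrt\delta\,e^{|\xi|^2}\}\le C\delta^{\vartheta/2}e^{\vartheta|\xi|^2}.$$

By (4),
$$\mu_i^s(y)=\big(1+\mathbf 1_{i=1}h^s(y)\big)\int\gamma_{a_i}(y-a_ix)\,u_i(x)\,\Phi(x)\,d\alpha^s(x),$$
where $u_i=\Phi^sF_i/(\Phi F_i^s\|\alpha^s\|^2)=1+O(\delta)$. So, up to an error $O(\delta)$ in $C^q$, the difference $\mu_i^s-\mu_i$ has Fourier transform $\hat\rho(a_i\xi)e^{-a_i|\xi|^2/2}$.

Choose $\vartheta$ with $\vartheta a_i\le1/4$ for all $i$. Then $\|\mu_i^s-\mu_i\|_{C^q}\le C\delta^{\vartheta/2}$. Undoing the dilation costs a factor of at most $r^{n+q}$, so it suffices to take $\delta$ to be a large fixed power of $\epsilon$. The displayed formula and (2) also show that $\mu_i^s\in\mathcal D$.

**Part b.** Put $\theta(x)=\Phi(x)e^{-|x|^2/2}$. This function is maximal at $0$, and it is comparable to $\theta(0)\asymp r^{-n/2}$ on any ball of radius $O(r)$ about the origin.

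For the $O(r^n)$ cubes in such a ball, $\kappa_l^2\ge cr^{-n}$. By (10), Markov's inequality and a union bound, all of them satisfy $m_l=O(\log^n(1/\epsilon))$ with probability at least $1-\epsilon$.

For the lower bound, put $\tilde\alpha=e^{|y|^2/2}\alpha^s$. The function
$$e^{-|x|^2/2}F^s(x)=\int e^{-|x-y|^2/2}d\tilde\alpha(y)$$
is at least $\theta(x)/2$ everywhere, and at most $2\theta(0)$ on $\operatorname{supp}\tilde\alpha$. The second bound shows that each unit cube has $\tilde\alpha$-mass at most $C\theta(0)$. If $x$ is at distance $d$ from the support, the first bound then gives $\theta(x)\le C\theta(0)e^{-d^2/4}$. For $x\in rB$, this forces $d\le C$. ∎

**Rigidity.** If $W\not\equiv0$, the barycenter is supported on a proper real-analytic subset of $\mathbb R^n$, and so it is singular. The alternative $W\equiv0$ turns out to be very restrictive.

Part a below removes the restriction to Gaussian competitors in [16]. It is largely contained in [8, 9, 18], and we give a short proof using the doubling argument of [12, 7]. Part b is an analogue of Cramér's theorem. Its proof follows the classical treatment of products of powers of characteristic functions [13].

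**Theorem 3 (Gaussian Rigidity).**

**a.** *If all $\mu_i$ are nondegenerate Gaussians, both barycenters are unique and Gaussian.*

**b.** *If an entropic or Sinkhorn barycenter is a nondegenerate Gaussian, then every $\mu_i$ is Gaussian.*

**c.** *Suppose that either*

- *$\mu_1$ is a nondegenerate Gaussian and $\mu_2$ is not Gaussian, or*
- *$\mu_1$ and $\mu_2$ have compact support and are not translates of each other.*

*Then $W\not\equiv0$ in the entropic case. In the Sinkhorn case, the weights with $W\equiv0$ in any compact subset of the open simplex lie on finitely many hyperplanes $\langle k,\lambda\rangle=0$, with $k\in\mathbb Z^N\setminus\{0\}$.*

*Proof.* Center the population. We use three observations.

(i) The tensor square of a certificate is a certificate for $(\mu_i\otimes\mu_i)$. Let $U(x,y)=(x+y,x-y)/\sqrt2$. For $\rho\in\mathcal P_2$, the measure $\rho\otimes\rho$ is $U$-invariant if and only if $\rho$ is a centered Gaussian, by the central limit theorem.

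(ii) If $\beta_i\propto\mathcal N(b_i,A_i)$, then (4) says that $\mu_i$ is the law of $A_iX+b_i+A_i^{1/2}\xi$, where $X\sim\mu$ and $\xi$ is an independent standard Gaussian. If also $\mu_i$ is a nondegenerate Gaussian, then $A_i$ is invertible, because $\beta_i$ and $\mu_i$ are equivalent. Characteristic functions then show that $\mu$ is Gaussian and is determined by $\mu_i$ and $\beta_i$.

(iii) Fix $u\in\mathbb R^n$, and put $f(\zeta)=F(\zeta u)$ and $f_i(\zeta)=F_i(\zeta u)$. These are entire functions of order at most two. If $W\equiv0$, then
$$\frac{f'}f=\sum_i\lambda_i\frac{f_i'}{f_i}\quad\text{on }\mathbb C.\tag{13}$$
Suppose $f_i$ and $f$ have the same zeros, with multiplicities, for every $u$. By Hadamard's factorization theorem, $\log(F_i/F)$ is then a polynomial of degree at most two on each line through the origin. It therefore equals its second Taylor polynomial. When this holds for all $i$, we call the certificate *quadratic*.

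**Part a.** By (i) and Proposition 1b, each $\beta_i\otimes\beta_i$ is $U$-invariant. So $\beta_i$ is proportional to a Gaussian, and (ii) applies.

**Part b.** Here $W\equiv0$ and $\log F$ is quadratic, by [16, Thm. 2a] in the Sinkhorn case. The left side of (13) has no poles, whereas any zero of an $f_i$ would produce a positive residue on the right. So the certificate is quadratic, and each $\beta_i$ is proportional to a Gaussian. By (ii), each $\mu_i$ is Gaussian.

**Part c.** In the entropic case, $W\equiv0$ makes every $\beta_i$ proportional to a Gaussian, as in Part b. Under the first hypothesis, (ii) then makes $\mu_2$ Gaussian. Under the second, $\mu_1$ and $\mu_2$ are point masses. Both conclusions are contradictions.

In the Sinkhorn case, we first show that no certificate is quadratic, whatever the weights. Suppose $F_i=Fe^{q_i}$ with $\deg q_i\le2$. The integrals $\int\nabla\log F_i\,d\mu$ and $\int\nabla\log F\,d\mu$ are the means of $\mu_i$ and $\mu$. These vanish, so $\nabla q_i(0)=0$.

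Under the second hypothesis, $q_1-q_2=O(1+|x|)$, so $q_1-q_2$ is constant. Then $\beta_1\propto\beta_2$ and $\mu_1=\mu_2$, a contradiction.

For the first hypothesis, note that a function $q$ and a probability measure $\nu$ admit at most one pair $(\alpha,\beta)$ satisfying
$$\|\alpha\|=1,\qquad L\beta=e^qL\alpha,\qquad\nu=G\beta,\quad\text{where }G=L(e^{-q}\alpha).$$
Indeed, for two such pairs, Tonelli's theorem gives
$$\int\frac G{G'}\,d\nu=\int e^{-q}L\beta'\,d\alpha=\langle\alpha,\alpha'\rangle=\int\frac{G'}G\,d\nu .$$
The two outer integrals sum to at least $2$. Hence $\langle\alpha,\alpha'\rangle\ge1$, and so $\alpha=\alpha'$.

Apply this to the $U$-invariant data $q_1\oplus q_1$ and $\mu_1\otimes\mu_1$. By (i), $\alpha$ is proportional to a Gaussian. Then so are $\mu$ and $\beta_2$, and (ii) makes $\mu_2$ Gaussian, a contradiction.

Now suppose the assertion fails on some compact set of weights. Then there are weights $\lambda^j$ in that set with $W^j\equiv0$ and
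$$\langle k,\lambda^j\rangle\ne0\qquad\text{for all }k\in\mathbb Z^N\text{ with }0<\|k\|_\infty\le j.$$
Pass to a subsequence along which the weights and the transforms converge, using Proposition 1c.

At any point of $\mathbb C$, let $m$ and $m_i$ be the vanishing orders of $f^j$ and $f_i^j$. Taking residues in (13) gives $\sum_i\lambda_i^j(m_i-m)=0$. On a fixed disc these orders are bounded independently of $j$, by Hurwitz's theorem. So $m_i=m$ throughout the disc for large $j$. By Hurwitz's theorem again, the limits $f_i$ and $f$ have the same zeros with the same multiplicities. The limit certificate is therefore quadratic, which we have excluded. ∎

## 5 Illustrations

**Two intervals.** Let $\mu_i$ be uniform on $[-r_i,r_i]$, with $r_1>r_2>0$. The Wasserstein barycenter is uniform on an interval. The Sinkhorn barycenter is *finitely supported for every $\epsilon>0$ and all positive weights*.

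To see this, note that by Proposition 1b and 1d, $\beta_i$ has a smooth, positive and even density on $[-r_i,r_i]$. Two integrations by parts give
$$\zeta F_i(\zeta)=2\beta_i(r_i)\sinh(r_i\zeta)+O\big(e^{r_i|\operatorname{Re}\zeta|}/|\zeta|\big).$$
By Rouché's theorem, the large zeros of $F_i$ are simple, with one near each large zero of $\sinh(r_i\zeta)$. Since $r_1>r_2$, some simple zero of $F_1$ is not a zero of $F_2$. If $W\equiv0$, then (13) would give $F'/F$ the non-integer residue $\lambda_1$ at that point. So $W\not\equiv0$, and the support is both discrete and compact.

**Interpolation from Gaussian noise.** Take a nondegenerate Gaussian and any non-Gaussian measure in $\mathcal P_2(\mathbb R^n)$, with weights $(1-t,t)$. By Theorem 3c, their Sinkhorn barycenter is singular for every $t\in(0,1)$, except possibly on a set of rationals with no accumulation point in $(0,1)$.

**Limits of the results.** For $n\ge2$, singularity in Theorem 3c cannot be improved to discreteness. A rotation-invariant population has a rotation-invariant Sinkhorn barycenter, which is discrete only if it is $\delta_0$.

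The perturbation in Theorem 1a adds a small Gaussian tail. For $n\ge2$, we therefore do not obtain generic discreteness of Sinkhorn barycenters among populations confined to a fixed compact set.

Finally, our entropic cost uses the reference measure $\mu\otimes\nu$, as in [16]. Adding an entropy penalty on the barycenter itself produces a smooth density [3]. Theorem 1 shows that debiasing alone does not.

## Appendix A: Proof of Proposition 1a and 1c

Restrict the $\mu_i$ to a large closed ball $B_R$ centered at the origin, and normalize them. On $\mathcal P(B_R)$, the functional $J$ is weakly continuous, with first variation $\log F-\sum\lambda_i\log F_i$ [5, Prop. 2]. It therefore has a minimizer. After scaling the $\beta_i$, this minimizer satisfies (4), and satisfies (5) on $B_R$. It also satisfies $J(\mu)\le J(\delta_0)=0$.

Consider either a sequence of these local certificates with $R\to\infty$, or a sequence of certificates as in Part c. We show that a subsequence converges to a certificate of the limit population. The sequence index is suppressed.

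We have $|E(\mu,\mu_i)|\le\sqrt{M(\mu)M(\mu_i)}$. Also $M(\mu)/4-C\le\Theta(\mu)\le M(\mu)/2$, by (2) and by (3) with $\alpha'\propto\gamma_{1/2}$. So $J(\mu)\le0$ bounds $M(\mu)$, and hence also $\Theta(\mu)$ and $E(\mu,\mu_i)$.

Scale each $\beta_i=e^{-\psi_i}\mu_i$ so that $\int\log F_i\,d\mu=\Theta(\mu)$. This leaves $\Phi$ unchanged, because $\int\log\Phi\,d\mu=\Theta(\mu)$. Then $\int\psi_i\,d\mu_i=-E(\mu,\mu_i)-\Theta(\mu)$ is bounded. Jensen's inequality gives the first bound below on $\mathbb R^n$. Together with (2) and (5), it gives the second on $B_R$, or on $\mathbb R^n$ in the setting of Part c:
$$-C(1+|x|)\le\log F_i(x)\le C(1+|x|^2).$$

Thus every exponential moment of $\beta_i$ is eventually bounded, and its mass is bounded below. In the Sinkhorn case the same is true of $\alpha$, by (2) and (5). Along a subsequence, $\mu$, the $\beta_i$ and $\alpha$ converge weakly, and $F$ and the $F_i$ converge locally uniformly on $\mathbb C^n$. The limit of $\mu$ lies in $\mathcal P_2$.

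The couplings $e^{\langle x,y\rangle}F_i(x)^{-1}\mu\otimes\beta_i$ converge vaguely to the corresponding expression for the limits. Their marginals are tight, so they converge weakly, and (4) passes to the limit. So do the inequality in (5) and, in the Sinkhorn case, the identity $\mu=F\alpha$. Every point in the support of the limit is a limit of support points, so equality in (5) passes to the limit as well.

This proves Part a and the subsequential statement in Part c. By Part b the limit gap is unique, so the whole sequence of gaps converges. ∎
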